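# Computing Tight Bounds On Expected Order Statistics Under Covariance Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the largest possible expectation of the $k$th order statistic of $n$ real random variables. The means are given, together with the covariance matrices of blocks of variables that overlap in a tree-like way. For $k=n$, Bertsimas, Natarajan and Teo found this bound when the blocks are singletons or form one full block, and asked about general $k$.

We show that if each block has covariance rank at most $r$, then for every $k$ the tight bound can be computed to within $\epsilon$ times the largest standard deviation by a linear program of size $(n/\epsilon)^{O(r)}$. No conditioning assumption is needed. For arbitrary ranks there is an exact semidefinite program of size $n^{O(\min(k,\,n-k+1))}$. Under the Exponential Time Hypothesis, the linear growth of these exponents in $r$, $k$ and $n-k+1$ cannot be improved. Unless P = NP, the median with a full covariance matrix has no fully polynomial approximation scheme, and blocks of size three already rule out a running time polynomial in the input length and $\log(1/\epsilon)$.

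## 1 Introduction

Write $x_{1:n}\le\dots\le x_{n:n}$ for the sorted coordinates of a random vector $x\in\mathbb R^n$, $n\ge2$. Throughout, $m=n-k+1$, so $x_{k:n}$ is the $m$th largest coordinate. We ask how large $E[x_{k:n}]$ can be when the means, the variances and some or all of the covariances are known.

The known covariances are described by blocks $B_1,\dots,B_s$ that cover $\{1,\dots,n\}$. We assume the *running intersection property*: each $j\ge2$ has a parent $\pi(j)<j$ with
$$C_j:=B_j\cap(B_1\cup\dots\cup B_{j-1})\subseteq B_{\pi(j)}.$$
With $C_1=\emptyset$, the sets $I_j=B_j\setminus C_j$ partition the indices. Blocks with $I_j=\emptyset$ are redundant, so we may take $s\le n$. The data are a rational vector $\mu$ and rational matrices $Q_j\succeq0$, indexed by $B_j$, that agree on common entries.

**Definition 1** *The tight bound on the expected $k$th order statistic is*
$$Z^*_{k:n}=\sup\{E[x_{k:n}]\;:\;E[x]=\mu,\ \ \mathrm{Cov}[x_{B_j}]=Q_j\ \text{ for all } j\}.$$

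Let $\sigma_i^2$ be the given variances and let $\sigma=\max_i\sigma_i$. Let $r\ge 1$ be the largest rank of a $Q_j$ (the case $r=0$ is trivial), and let $L$ be the bit length of the input. To compute a bound *to accuracy* $\epsilon\in(0,1]$ means to output a number within $\epsilon\sigma$ of it.

Singleton blocks give mean-variance information, with $r=1$. Covariances on the edges of a tree give $r\le2$. A time series with covariances known up to lag $h$ gives $r\le h+1$. A single block gives the full covariance matrix.

### Some Known Bounds

Arnold and Groeneveld [3] gave a mean-variance bound for every $k$, which is tight when the means and variances are identical. For arbitrary means and variances, the main theorem of Bertsimas, Natarajan and Teo [5] is
$$Z^*_{n:n}=\min_{z\in\mathbb R}\Big(z+\frac12\sum_{i=1}^n\Big[\mu_i-z+\sqrt{(\mu_i-z)^2+\sigma_i^2}\Big]\Big).\tag{1}$$
They also obtained $Z^*_{n:n}$ for a full covariance matrix by semidefinite programming.

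For $k<n$ they replaced $x_{k:n}$ by the average of the $m$ largest values, and left the tight bound open, both with and without covariances. Averaging can lose a great deal. If $z$ has mean 0 and variance 1, the first two moments of $(z,-z,0)$ force the median to be 0, while the average of the two largest values can have mean $1/2$.

Papadatos [19] found the analogue of (1) for the range, and asked about other linear combinations of order statistics under covariance information. Semidefinite formulations are known for maxima of explicitly listed linear or quadratic functions [4, 20], and maxima of few concave functions are tractable [11]. Padmanabhan, Natarajan and Murthy [18] treat disjoint covariance blocks for convex objectives. The median, however, is not convex, and its natural representation has exponentially many concave pieces. Hardness results for other moment problems appear in [4, 6].

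A separate line of work prescribes marginal distributions instead of moments. Lin, Sun and Wang [16] treat general order statistics with given univariate marginals. Doan, Li and Natarajan [12] use overlapping discrete marginals with the running intersection property. Closest to our method, Padmanabhan and Natarajan [17] bound the probability that at least $k$ events occur, given bivariate probabilities on a tree.

### Contributions

We extend (1) to all $k$ and to covariance information, and determine how far an efficient extension can go.

(a) Section 2 gives an exact semidefinite formulation, of polynomial size when $k$ or $m$ is bounded. This step uses standard arguments.

(b) Section 3 contains the main result. For every $k$, a linear program of size $(n/\epsilon)^{O(r)}$ gives $Z^*_{k:n}$ to accuracy $\epsilon$, along with a nearly extremal distribution that has exactly the required moments. This is a fully polynomial scheme for trees, bounded lags and full covariance matrices of bounded rank. It extends to quasi-ranges and trimmed means.

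(c) Section 4 proves matching hardness results. Under the Exponential Time Hypothesis (ETH), the exponents in (a) and (b) are optimal up to constant factors. Unless P = NP, the dependence on $1/\epsilon$ in (b) cannot be made polylogarithmic.

## 2 An Exact Bound On The Expected $k$th Order Statistic

Call a random vector $y$ *admissible* if $E[y]=0$ and $E[y_{B_j}y_{B_j}']\preceq Q_j$ for all $j$. We first show that unused covariance can be restored at no cost. The proof combines matrix completion [14] with the rare-event device of [4].

**Proposition 1** *Let $F$ be 1-Lipschitz for $\|\cdot\|_\infty$, for example $F(x)=x_{k:n}$. The supremum of $E[F(x)]$ under the constraints of Definition 1 equals the supremum of $E[F(\mu+y)]$ over admissible $y$.*

**Proof.** If $x$ is feasible, then $x-\mu$ is admissible. Conversely, let $y$ be admissible. The matrices $\Delta_j=Q_j-E[y_{B_j}y_{B_j}']$ are positive semidefinite and agree on common entries.

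Build a centered Gaussian vector $\xi$ block by block, drawing $\xi_{I_j}$ from the conditional law of $N(0,\Delta_j)$ given the coordinates in $C_j$. Since $C_j\subseteq B_{\pi(j)}$, induction gives $\mathrm{Cov}[\xi_{B_j}]=\Delta_j$.

Let $\chi$ be Bernoulli with mean $\alpha$, and take $y,\xi,\chi$ independent. Then $x=\mu+y+\chi\xi/\sqrt\alpha$ is feasible, and
$$E|F(x)-F(\mu+y)|\le\sqrt\alpha\,E\|\xi\|_\infty .$$
Let $\alpha\to0$. ■

The function $x_{k:n}=\max_{|S|=m}\min_{i\in S}x_i$ is a maximum of concave functions. We can therefore condition on the maximizing piece in the usual way (see [4, 20]).

**Theorem 1** *Introduce variables $p_S,\tau_S\in\mathbb R$ and $w_S\in\mathbb R^n$ for the $m$-element sets $S$, and let $W_j$ be the matrix with columns $(w_S)_{B_j}$. Then*
$$\begin{aligned}Z^*_{k:n}=\max\ \ &\sum_S\tau_S\\ \text{s.t. }\ &\tau_S\le p_S\mu_i+(w_S)_i\quad(i\in S),\qquad \sum_Sp_S=1,\qquad\sum_Sw_S=0,\\ &\begin{pmatrix}Q_j&W_j\\W_j'&\mathrm{Diag}(p)\end{pmatrix}\succeq0\quad(j=1,\dots,s).\end{aligned}\tag{2}$$
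*This value can be computed to accuracy $\epsilon$ in time $n^{O(\min(k,m))}\,\mathrm{poly}(L,\log(1/\epsilon))$.*

**Proof.** Let $x$ be feasible. Let $e_S$ indicate that $S$ indexes its $m$ largest coordinates, with ties broken by index. Set
$$p_S=E[e_S],\qquad w_S=E[(x-\mu)e_S],\qquad \tau_S=E[x_{k:n}e_S].$$
The linear constraints hold, and the $j$th matrix is the second moment matrix of $((x-\mu)_{B_j},e)$. The objective equals $E[x_{k:n}]$.

Conversely, take a feasible point of (2). Then $p\ge0$, and $p_S=0$ forces $w_S=0$ and $\tau_S\le0$. Let $y=w_S/p_S$ with probability $p_S$. Taking Schur complements shows that $y$ is admissible. On the atom $S$ we have $(\mu+y)_{k:n}\ge\tau_S/p_S$, so Proposition 1 gives $Z^*_{k:n}\ge\sum_S\tau_S$.

There are $\binom nm\le n^{\min(k,m)}$ sets $S$. Eliminating $\tau$ leaves a concave piecewise linear objective on a compact convex set, on which $|(w_S)_i|\le\sigma$. This set lies in the rational affine space defined by $\sum p_S=1$, $\sum w_S=0$ and $(w_S)_{B_j}\in\mathrm{range}(Q_j)$.

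The nonzero eigenvalues of each $Q_j$ are at least $2^{-\mathrm{poly}(L)}$. Hence, within that affine space, the set contains a ball about the point with $p$ uniform and $w=0$, whose radius has polynomial bit length. Membership can be tested exactly, so the ellipsoid method [15, Section 4.3] gives the stated time. ■

## 3 Bounds Under Covariance Blocks Of Small Rank

For the median, (2) has exponential size even when the blocks are very small. Our main result avoids this.

**Theorem 2** *Suppose that the blocks have the running intersection property and every $Q_j$ has rank at most $r$. For every $k$, the bound $Z^*_{k:n}$ can be computed to accuracy $\epsilon$ by a linear program of size $(n/\epsilon)^{O(r)}$, in time $(n/\epsilon)^{O(r)}\mathrm{poly}(L)$.*

We discretize over a tree decomposition, as in [7, 8], and pass counts along the tree, as in [17]. The difficulty is that a discretized distribution has only approximately the right moments. When the $Q_j$ are singular or nearly so, correcting the error in one block could amplify it in the next. We prevent this by measuring each block in the norm defined by its own covariance matrix.

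For $Q\succeq0$ and $u,v\in\mathrm{range}(Q)$, put $\langle u,v\rangle_Q=u'Q^+v$, where $Q^+$ is the pseudoinverse. Write $\|\cdot\|_Q$ for the associated norm and $|\cdot|$ for the Euclidean norm.

**Proposition 2** *Let $Q_C$ be a principal submatrix of $Q\succeq0$.*

*(i) If $v\in\mathrm{range}(Q)$, then $v_C\in\mathrm{range}(Q_C)$, $\|v_C\|_{Q_C}\le\|v\|_Q$ and $|v_i|\le\sqrt{Q_{ii}}\,\|v\|_Q$.*

*(ii) Every $c\in\mathrm{range}(Q_C)$ has an extension $v\in\mathrm{range}(Q)$ with $v_C=c$ and $\|v\|_Q=\|c\|_{Q_C}$.*

*(iii) $E[yy']\preceq Q$ if and only if $y\in\mathrm{range}(Q)$ almost surely and $E\langle u,y\rangle_Q^2\le\|u\|_Q^2$ for all $u\in\mathrm{range}(Q)$. In that case $E\|y\|_Q^2\le\mathrm{rank}(Q)$.*

**Proof.** Write $Q=AA'$, so that $\|v\|_Q=\min\{|z|:Az=v\}$. The same formula holds for $Q_C$ with the rows $A_C$ of $A$, which gives (i). For (ii), take the shortest $z$ with $A_Cz=c$ and set $v=Az$. For (iii), test the matrix inequality on the kernel of $Q$ and on the vectors $Q^+u$. Summing over an orthonormal basis for $\langle\cdot,\cdot\rangle_Q$ gives the last claim. ■

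We abbreviate the subscript $Q_j$ to $j$.

### 3.1 The Linear Program

Dividing the variables by a rational number in $[\sigma,2\sigma]$ and halving $\epsilon$, we may assume $\sigma\le1$ and aim for absolute error $\epsilon$. Replace each block that has more than two children by a path of copies of itself, with $I_j=\emptyset$ for each added copy. Every block then has at most two children, and $s\le2n$. Take $\epsilon$ rational and set
$$\delta=\frac{\epsilon}{21n^2},\qquad R=\frac{2n^2}{\delta}.$$

**Grids.** Gram–Schmidt orthogonalization gives a rational basis of $\mathrm{range}(Q_j)$ that is orthogonal for $\langle\cdot,\cdot\rangle_j$. Scale its vectors by powers of two so that their norms lie in $[\delta/(2r),\delta/r]$. Let $\Gamma_j$ be the set of their integer combinations of norm at most $R+\delta$.

Every vector of norm at most $R$ is within $\delta$ of $\Gamma_j$, and
$$|\Gamma_j|\le\big(1+4r(R+\delta)/\delta\big)^r=(n/\epsilon)^{O(r)}.$$
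Every vector of the unit ball is within $\delta$ of $U_j=\{u\in\Gamma_j:\|u\|_j\le1+\delta\}$.

**States.** A state of block $j$ is a tuple $\omega=(t,g,h_1,h_2)$ with
$$t\in\delta\mathbb Z,\quad |t-\mu_{k:n}|\le R+2\delta,\qquad g\in\Gamma_j,\qquad h_1,h_2\in\{0,\dots,n\}.$$
We require $h_l=0$ if block $j$ has no $l$th child. The *count* of the state is
$$H_j(\omega)=h_1+h_2+\#\{i\in I_j:\mu_i+g_i\ge t\}.$$
At the root we keep only states with $H_1(\omega)\ge m$.

Let $j$ be the $l$th child of $\pi(j)$. A state $\omega=(t,g,h_1,h_2)$ of $\pi(j)$ and a state $\tilde\omega=(\tilde t,\tilde g,\tilde h_1,\tilde h_2)$ of $j$ are *compatible* if
$$t=\tilde t,\qquad h_l=H_j(\tilde\omega),\qquad \|g_{C_j}-\tilde g_{C_j}\|_{Q_{C_j}}\le2\delta .$$
Here $Q_{C_j}$ is the common submatrix of $Q_j$ and $Q_{\pi(j)}$. The last condition is void if $C_j$ is empty.

**Formulation.** The variables are a probability vector $p_j$ on the states of each block $j$ and, for $j\ge2$, a probability vector $q_j$ on the compatible pairs. Define
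$$\begin{aligned}V=\max\ \ &\sum_\omega p_1(\omega)\,t(\omega)\\ \text{s.t. }\ &q_j\text{ has marginals }p_{\pi(j)}\text{ and }p_j&&(j\ge2),\\ &\sum_\omega p_j(\omega)\langle u,g(\omega)\rangle_j\le4\delta&&(u\in U_j,\ j\ge1),\\ &\sum_\omega p_j(\omega)\langle u,g(\omega)\rangle_j^2\le(1+\delta)^4&&(u\in U_j,\ j\ge1).\end{aligned}\tag{3}$$

**Proposition 3** *Problem (3) is feasible and $V\ge Z^*_{k:n}-3\delta$.*

**Proof.** Let $y$ be admissible, and let $\mathcal E$ be the event that $\|y_{B_j}\|_j>R$ for some $j$. Proposition 2(iii) and Markov's inequality give $P(\mathcal E)\le2n^2/R^2$. Both $E\|y_{B_j}\|_j^2$ and $E\|y\|_\infty^2$ are at most $n$. By the Cauchy–Schwarz inequality,
$$E\big[\|y_{B_j}\|_j\mathbf 1_{\mathcal E}\big]\le\delta,\qquad E\big[\|y\|_\infty\mathbf 1_{\mathcal E}\big]\le\delta.\tag{4}$$

Put $\bar y=y(1-\mathbf 1_{\mathcal E})$, and let $g^j\in\Gamma_j$ be a nearest point to $\bar y_{B_j}$. Define $\hat g\in\mathbb R^n$ by $\hat g_{I_j}=g^j_{I_j}$. Let $t$ be $(\mu+\hat g)_{k:n}$ rounded down to $\delta\mathbb Z$. Since $\|\hat g\|_\infty\le R+\delta$, this $t$ lies in the permitted range.

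Fill in the counters from the leaves upwards. The root count is $\#\{i:\mu_i+\hat g_i\ge t\}\ge m$. By Proposition 2(i), the restrictions of $g^j$ and $g^{\pi(j)}$ to $C_j$ are both within $\delta$ of $\bar y_{C_j}$, so neighboring states are compatible. Let $p_j$ and $q_j$ be the laws of these random states and pairs.

By (4), $\|E[g^j]\|_j\le2\delta$. Also $(E\langle u,g^j\rangle_j^2)^{1/2}\le(1+\delta)\|u\|_j$. Hence all the constraints of (3) hold. Finally, $\|\hat g-\bar y\|_\infty\le\delta$, and (4) gives $E[t]\ge E[(\mu+y)_{k:n}]-3\delta$. ■

### 3.2 A Nearly Extremal Probability Distribution

We now turn a solution of (3) into an admissible vector.

**Proposition 4** *An optimal solution of (3) yields a finitely supported admissible $y^\circ$ with*
$$E[(\mu+y^\circ)_{k:n}]\ge V-21n^{3/2}\delta.$$

**Proof.** Draw the root state from $p_1$. Draw each later state from $q_j$, conditionally on the state of its parent. The state of block $j$ then has law $p_j$, and all states share one threshold $t$.

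Let $g^j$ be the grid point of block $j$, and define $\hat g$ by $\hat g_{I_j}=g^j_{I_j}$. By compatibility, the root count equals $\#\{i:\mu_i+\hat g_i\ge t\}$. It is at least $m$, so
$$E[(\mu+\hat g)_{k:n}]\ge E[t]=V.\tag{5}$$

*Step 1: moments in all directions.* Let $M_j$ be the supremum of $(E\langle u,g^j\rangle_j^2)^{1/2}$ over $\|u\|_j\le1$. Approximating $u$ by a point of $U_j$ gives
$$M_j\le(1+\delta)^2+\delta M_j,\qquad \|E[g^j]\|_j\le4\delta+\delta\|E[g^j]\|_j.$$
Since $\delta\le1/5$, it follows that
$$M_j\le1+4\delta,\qquad\|E[g^j]\|_j\le5\delta.\tag{6}$$

*Step 2: making the blocks agree.* We construct one vector $y$ with $y_{B_j}\in\mathrm{range}(Q_j)$ and
$$\|y_{B_j}-g^j\|_j\le2(j-1)\delta\le4n\delta\qquad\text{for all }j.\tag{7}$$
Start with $y_{B_1}=g^1$. At block $j\ge2$, exactly the coordinates in $C_j$ are already defined. By Proposition 2(i) and compatibility, $c=y_{C_j}-g^j_{C_j}$ lies in $\mathrm{range}(Q_{C_j})$ and
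$$\|c\|_{Q_{C_j}}\le\|y_{B_{\pi(j)}}-g^{\pi(j)}\|_{\pi(j)}+2\delta .$$
Extend $c$ to a vector $v$ of the same norm by Proposition 2(ii), and set $y_{B_j}=g^j+v$. This leaves $y_{C_j}$ unchanged and proves (7) by induction.

*Step 3: centering and shrinking.* Put $\lambda=1+8n\delta$. By (6) and (7),
$$E\langle u,y_{B_j}\rangle_j^2\le\lambda^2\|u\|_j^2,\qquad\|E[y_{B_j}]\|_j\le9n\delta.$$
Centering does not increase second moments. Hence $y^\circ=(y-E[y])/\lambda$ is admissible by Proposition 2(iii), and in particular $E\|y^\circ\|_\infty\le\sqrt n$. Since
$$\hat g-y^\circ=(\hat g-y)+E[y]+(\lambda-1)y^\circ,$$
Proposition 2(i) gives
$$E\|\hat g-y^\circ\|_\infty\le4n\delta+9n\delta+8n^{3/2}\delta\le21n^{3/2}\delta.\tag{8}$$
Combine (5) and (8). ■

**Proof of Theorem 2.** Propositions 1, 3 and 4 give
$$Z^*_{k:n}-3\delta\le V\le Z^*_{k:n}+21n^{3/2}\delta,$$
so $|V-Z^*_{k:n}|\le\epsilon$. Problem (3) has $(n/\epsilon)^{O(r)}$ variables and constraints, with rational coefficients of polynomial bit length. It can therefore be built and solved in the stated time. ■

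**Remark.** Since $21n^{3/2}+3<21n^2$, the vector $\mu+y^\circ$ falls short of $Z^*_{k:n}$ by less than $\epsilon$. Adding the rare Gaussian term of Proposition 1, with $\alpha$ small, gives a distribution that has exactly the prescribed moments and is within $\epsilon$ of the bound.

### 3.3 Extensions To Linear Combinations Of Order Statistics

**Theorem 3** *Let $F(x)=\sum_ic_ix_{i:n}$, with rational weights and $\sum_i|c_i|\le1$. Suppose that $c_i\ne c_{i-1}$ for only $b$ indices $i\ge2$. Under the assumptions of Theorem 2, the tight upper and lower bounds on $E[F(x)]$ can be computed to accuracy $\epsilon$ in time $(n/\epsilon)^{O(r+b)}\mathrm{poly}(L)$.*

**Proof.** Let $k_1,\dots,k_b$ be the indices at which the weights change. With $t_l=x_{k_l:n}$,
$$F(x)=c_1\sum_ix_i+\sum_{l=1}^b(c_{k_l}-c_{k_l-1})\Big[(n-k_l+1)t_l+\sum_i(x_i-t_l)^+\Big].\tag{9}$$
Let $\hat x$ be $\mu+\hat g$ with each coordinate rounded down to $\delta\mathbb Z$.

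A state now carries $b$ thresholds $t_l\in\delta\mathbb Z$ with $|t_l-\mu_{k_l:n}|\le R+2\delta$. For each $l$ it carries counters for both $\hat x_i\ge t_l$ and $\hat x_i>t_l$. At the root we require the first count to be at least $n-k_l+1$ and the second to be at most $n-k_l$. These two conditions say exactly that $t_l=\hat x_{k_l:n}$.

By (9), $F(\hat x)$ is then a sum of terms that each depend on one state. Thus $E[F(\hat x)]$ is linear in the $p_j$, and we use it as the objective of (3).

The function $F$ is 1-Lipschitz for $\|\cdot\|_\infty$, and $|F(\hat x)-F(\mu+\hat g)|\le\delta$. The proof of Proposition 3 therefore gives the same error $3\delta$. In the other direction, (8) gives the error $(21n^{3/2}+1)\delta\le\epsilon$. For the lower bound, apply the result to $-F$. ■

Quasi-ranges, trimmed means and Winsorized means all have $b\le4$.

## 4 Complexity Results

We use two known facts about Clique and Dominating Set, for graphs with $N$ vertices and solution size $\kappa$. Under ETH, neither problem can be solved in time $\phi(\kappa)N^{o(\kappa)}$ for any computable $\phi$ [9; 10, Chapter 14]. Also, Clique reduces to Dominating Set in polynomial time with $\kappa$ unchanged [10, Chapter 13].

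We describe an instance by listing affine functions $\mu+Az$ of a vector $z$, and taking one block with $Q=AA'$. With $f(z)=(\mu+Az)_{k:n}$, Proposition 1 gives
$$Z^*_{k:n}=\sup\{E[f(z)]:E[z]=0,\ E[zz']\preceq I\}.\tag{10}$$
Indeed, $Az$ is admissible for every such $z$, and every admissible $y$ arises in this way from $z=A^+y$.

Suppose that $0<\alpha\le1$ and $\alpha|z^*|^2\le1$. The distribution with mass $\alpha/(1+\alpha)$ at $z^*$ and the remaining mass at $-\alpha z^*$ is feasible in (10). Hence
$$f(z^*)\ge\eta>0\ \text{ and }\ f(-\alpha z^*)\ge0\quad\Longrightarrow\quad Z^*_{k:n}\ge\alpha\eta/2.\tag{11}$$

### 4.1 Hard Instances

The condition $f(z)>0$ asks for $m$ linear inequalities to hold at once. Except for part (iii) of Proposition 5, our constructions adapt ideas from the hardness of feasible subsystem problems [1, 2, 13]. The additional task here is to turn one good point into a distribution with the prescribed moments.

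**Slab instances.** Take linear forms $\ell_1,\dots,\ell_h$, finite target sets $T_1,\dots,T_h\subset\mathbb Z$, a number $0<\eta\le1/2$, and $q\ge0$ auxiliary affine functions. Put $m=\sum_a|T_a|+h+q$. The variables are the auxiliary functions, $m$ copies of the constant 0, and the pairs
$$\eta\pm(\ell_a(z)-v)\qquad(1\le a\le h,\ v\in T_a).$$
One member of each pair is always at least $\eta$. Both are positive exactly when $|\ell_a(z)-v|<\eta$, which holds for at most one target of each form. Consequently:

- **(S1)** $f\ge0$ everywhere.
- **(S2)** If $f(z)>0$, then every $\ell_a(z)$ is at distance less than $\eta$ from $T_a$.
- **(S3)** If $\ell_a(z)\in T_a$ for all $a$ and every auxiliary function is at least $\eta$, then $f(z)\ge\eta$.

**Proposition 5** *Let $G$ be a graph on $\{1,\dots,N\}$, let $2\le\kappa\le N$, and put $\gamma=1/(8N^5)$. For each row below, one can construct in polynomial time a one-block instance with $\sigma\le N+1$ and an explicit threshold $Z_0$. It satisfies $Z^*_{k:n}\ge Z_0+\gamma$ if the answer is yes, and $Z^*_{k:n}\le Z_0$ if the answer is no.*

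| | Question | Parameter of the instance |
|---|---|---|
| (i) | Does $G$ have a clique of size $\kappa$? | $r=\kappa$ |
| (ii) | Does $G$ have a dominating set of size at most $\kappa$? | $k=\kappa+2$ |
| (iii) | Does $G$ have a clique of size $\kappa$? | $m=\kappa$ |

*By adding constant variables, each instance can be enlarged to any larger values of $k$ and $m$, with the same conclusion.*

**Proof.** *(i)* Use a slab instance in $z\in\mathbb R^\kappa$ with $q=0$, $\eta=1/(N+2)$ and $Z_0=0$. Each form $z_a$ has targets $1,\dots,N$. For $a<b$, the form $z_a+Nz_b$ has the targets $u+Nv$, where $(u,v)$ runs over ordered pairs of adjacent vertices.

Suppose that $f(z)>0$. By (S2), each $z_a$ is at distance less than $\eta$ from a vertex $u_a$. The integer $u_a+Nu_b$ is then at distance less than $(N+2)\eta=1$ from a target, so it equals that target. Since $u+Nv$ determines $(u,v)$, the $u_a$ form a clique. Thus $f\equiv0$ when there is no clique.

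If $z^*$ lists the vertices of a clique, then $|z^*|^2\le N^3$. Properties (S1) and (S3), with (11), give $Z^*_{k:n}\ge\eta/(2N^3)\ge\gamma$.

*(ii)* Let $z=(z_0,\dots,z_N)$, $\eta=1/(2N+2)$, $k=\kappa+2$ and $Z_0=0$. Write $\mathcal N[v]$ for the closed neighborhood of $v$. The variables are one constant 0, the functions $\eta-z_u$ for $1\le u\le N$, and $\kappa+1$ copies of each of
$$\eta-1-z_0,\qquad \frac12+z_0+\sum_{u\in\mathcal N[v]}z_u\quad(v=1,\dots,N).$$

If $f(z)>0$, at most $\kappa$ nonconstant variables are nonpositive. All the copied functions are therefore positive, which gives
$$\sum_{u\in\mathcal N[v]}z_u>\tfrac12-\eta=N\eta\qquad\text{for every }v.$$
So $\{u\ge1:z_u\ge\eta\}$ is a dominating set, and it has at most $\kappa$ elements. Thus $f\le0$ when the answer is no.

Now let $D$ be a dominating set with $|D|\le\kappa$. Put $z^*=(-1,\mathbf 1_D)$ and $\alpha=1/(2\kappa)$, so that $\alpha|z^*|^2\le1$. At $z^*$, only the constant and the variables $\eta-z_u$ with $u\in D$ are below $\eta$. Hence $f(z^*)\ge\eta$. At $-\alpha z^*$, only the $\kappa+1$ copies of $\eta-1-z_0$ are negative. Hence $f(-\alpha z^*)\ge0$, and (11) gives $Z^*_{k:n}\ge\eta/(4\kappa)\ge\gamma$.

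*(iii)* Give each edge one coordinate, and give each vertex $u$ a further $N-\deg(u)$ private coordinates. Let $\rho\le N^2$ be the total number of coordinates. Let $v_u\in\{0,1\}^\rho$ indicate the edges and private coordinates of $u$. Then $|v_u|^2=N$. For $u\ne w$, the product $v_u'v_w$ is 1 if $u,w$ are adjacent and 0 otherwise.

Put $K=\kappa(N+\kappa-1)$, $\beta_0=\sqrt{K-2}/\kappa$ and $\beta_1=\sqrt K/\kappa$. Then $\beta_1-\beta_0\ge1/(\kappa\sqrt K)\ge1/(2N^2)$. Round $\beta_0$ up to a multiple $\beta$ of $1/(4N^2)$, so that $\beta_1-\beta\ge1/(4N^2)$.

Let $\mathcal U$ consist of the unit vectors $\pm e_i$ and $(\pm3e_i\pm4e_j)/5$ for $i<j$. The variables are $\pm v_u'z$ for each vertex $u$, and $\kappa$ copies of $\beta a'z$ for each $a\in\mathcal U$. Set $m=\kappa$ and $Z_0=\beta\sqrt\rho$.

Suppose that there is no clique, and consider any $\kappa$ variables. If one comes from $\mathcal U$, their minimum is at most $\beta|z|$. Otherwise, the pairwise products of their coefficient vectors are integers at most 1, and not all equal 1. The sum of these vectors then has squared length at most $K-2$, so the average of the $\kappa$ variables is at most $\beta_0|z|$. In both cases $f(z)\le\beta|z|$. Since $E|z|\le\sqrt\rho$ in (10), we obtain $E[f^+]\le Z_0$.

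Suppose instead that $D$ is a clique of size $\kappa$. The unit vector $z^*=\sum_{u\in D}v_u/\sqrt K$ satisfies $f(\pm z^*)\ge\beta_1$. With $\nu=1/(2\rho)$, we claim that
$$I=\nu\,z^*z^{*\prime}+\sum_{a\in\mathcal U}\nu_a\,aa'\qquad\text{for some }\nu_a\ge0.\tag{12}$$
For each $i<j$, cancel the $(i,j)$ entry of $\nu z^*z^{*\prime}$ using one of the vectors $(3e_i\pm4e_j)/5$ with weight $\frac{25}{12}\nu|z_i^*z_j^*|$. The result is a diagonal matrix with entries at most $\frac43\nu\rho<1$. The vectors $e_i$ supply the remainder, which proves (12).

Taking traces gives $\nu+\sum_a\nu_a=\rho$. Choose $z^*$ with probability $\nu/\rho$ and $a$ with probability $\nu_a/\rho$. Multiply the chosen vector by $\sqrt\rho$ and by an independent fair sign. By (12), the resulting $z$ has mean 0 and covariance $I$. Since $f(\pm a)\ge\beta$ and $f$ is positively homogeneous,
$$E[f(z)]\ge\sqrt\rho\,\Big(\beta+\frac\nu\rho(\beta_1-\beta)\Big)\ge Z_0+\frac1{8\rho^{3/2}N^2}\ge Z_0+\gamma.$$

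*Enlargement.* To raise $k$ by one with $m$ fixed, add a constant 0. To raise $m$ by one with $k$ fixed, add a constant $N^2$. After any number of these steps, the new function $\tilde f$ satisfies
$$\min(f,N^2)\le\tilde f\le f^+.$$
In each no case we proved $E[f^+]\le Z_0$. In each yes case we used only lower bounds on $f$ that do not exceed $N^2$. Both conclusions therefore persist. ■

Accuracy $\epsilon=\gamma/(4N+8)$ separates the yes and no cases, and both $L$ and $1/\epsilon$ are polynomial in $N$ and $n$.

### 4.2 Limits On Solution Techniques

**Theorem 4** *(a) Unless P = NP, the tight bound for the median, given a full covariance matrix, cannot be computed to accuracy $\epsilon$ in time $\mathrm{poly}(L,1/\epsilon)$.*

*(b) Assume ETH, and let $p$ be any one of $r$, $k$ and $m$. For no computable $\phi$ can $Z^*_{k:n}$ be computed to accuracy $\epsilon$ in time $\phi(p)(L/\epsilon)^{o(p)}$, even with one block.*

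*(c) Unless P = NP, $Z^*_{k:n}$ with $k$ part of the input cannot be computed to accuracy $\epsilon$ in time $\mathrm{poly}(L,\log(1/\epsilon))$, even when all blocks have size at most three and rank at most two.*

**Proof.** For (a), enlarge instance (i) of Proposition 5 until $k=m$. For (b), apply the supposed algorithm to instance (i), (ii) or (iii). This would solve Clique or Dominating Set in time $\tilde\phi(\kappa)N^{o(\kappa)}$ for a computable $\tilde\phi$.

For (c) we reduce from Partition, with positive integers $a_1,\dots,a_q$ of sum $W$. Use a slab instance with $\eta=1/(W+1)$. Each form $z_i$ has targets $\pm1$, and the form $\sum_ia_iz_i$ has target 0. The auxiliary functions are
$$Y_j=W+1+\sum_{i\le j}a_iz_i\qquad(j=1,\dots,q).$$
Let $X_j$ denote the slab variable $\eta+z_j-1$. Reveal the entries of $AA'$ only on the following blocks, in this order:

- $\{X_1,Y_1\}$, and $\{Y_{j-1},X_j,Y_j\}$ for $j=2,\dots,q$;
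- a pair joining each remaining slab variable to the $X_j$ or $Y_q$ of which it is an affine function;
- a singleton for each constant.

These blocks have the running intersection property and rank at most two. The prescribed moments force each affine relation within a block to hold almost surely. Hence every feasible $x$ still has the form $\mu+Az$.

If $f(z)>0$, then (S2) gives signs $s_i$ with $|\sum_ia_is_i|<(W+1)\eta=1$, which is a partition. So $Z^*_{k:n}=0$ when no partition exists.

If $z^*$ is the sign vector of a partition, then (S1), (S3) and (11) with $\alpha=1/q$ give the lower bound $\eta/(2q)$ under the full matrix $AA'$. Revealing fewer entries can only increase the supremum. Since $\sigma\le W$, accuracy $\epsilon=\eta/(8qW)$ decides Partition, and $\log(1/\epsilon)$ is polynomial in the input length. ■

For a full covariance matrix, we can now identify the order statistics that share the tractability of the maximum.

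**Theorem 5** *Assume ETH. Let $k(n)$ be computable in time polynomial in $n$, and suppose that $d(n)=\min(k(n),\,n-k(n)+1)$ is nondecreasing. Given the mean and the full covariance matrix, $Z^*_{k(n):n}$ can be computed to accuracy $\epsilon$ in time $\mathrm{poly}(L,1/\epsilon)$ if and only if $d(n)$ is bounded.*

**Proof.** If $d$ is bounded, apply Theorem 1.

Suppose that $d$ is unbounded, and let $(G,\kappa)$ be an instance of Clique. Build instance (iii) from it, and build instance (ii) from an equivalent instance of Dominating Set. Let $n_0$ be the larger of their numbers of variables. Choose the least $n\ge2n_0$ with $d(n)\ge\kappa+2$. Since $d$ is nondecreasing, $n\le\max(2n_0,\phi(\kappa))$ for a computable $\phi$.

If $k(n)\ge n_0$, enlarge instance (iii) to $n$ variables with $k=k(n)$. Otherwise $n-k(n)+1\ge n_0$, and we enlarge instance (ii) instead. A $\mathrm{poly}(L,1/\epsilon)$ algorithm would then decide Clique in time $\tilde\phi(\kappa)N^{O(1)}$ for a computable $\tilde\phi$, contrary to ETH. ■

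**Remark.** Apply (10) to the matrix $[A,\ \zeta I]$. This shows that replacing $Q$ by $Q+\zeta^2I$ raises $Z^*_{k:n}$ by an amount between 0 and $\zeta\sqrt n$. With $\zeta=\gamma/(4n)$, three quarters of the gap in Proposition 5 remains. Thus Theorem 4(a), the cases $p=k$ and $p=m$ of Theorem 4(b), and Theorem 5 also hold for positive definite covariance matrices.

## 5 Summary

For covariance blocks with the running intersection property, the tight bound on $E[x_{k:n}]$ can be computed to within $\epsilon\sigma$ in time
$$(n/\epsilon)^{O(\min(k,\ n-k+1,\ r))}\,\mathrm{poly}(L).$$
Under ETH, the exponent has the right order in each of its three parameters. This answers the question of Bertsimas, Natarajan and Teo on general order statistics under covariance information at the level of worst-case complexity. The linear program is large, and we make no claim about its practical speed.

Two cases are not settled by our results. One is whether blocks of size two allow a running time polynomial in $L$ and $\log(1/\epsilon)$. The other is the complexity of the median for special matrices of full rank, such as those of uncorrelated variables.
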